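# Universal symmetric neural networks of rank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that symmetric neural networks remain universal when the weight matrix has rank one, so that all neurons read a single common field. Under sequential iteration, matrices $-aa^T$ with exponentially large integer entries simulate any map on $n$ bits computed by $s$ binary gates, using $O(n+s)$ neurons and four sweeps per step. For local codings and at most exponential slowdown, we show that $\Theta(n+n^{3/2}/\sqrt r)$ neurons are necessary and sufficient for symmetric networks of rank at most $r$ to simulate all threshold networks with $n$ neurons. With polynomial overhead, weights $\pm1$ suffice. The complete graph with all weights $-1$ is universal under block-sequential iteration with blocks of bounded size. Hebb matrices of a single $\pm1$ pattern are universal under parallel iteration when neurons have one refractory state.

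## 1. Introduction

A neural network on $N$ neurons is given by a real $N\times N$ matrix $W$, a threshold vector $b$, and an ordered partition of the neurons into blocks. A *sweep* visits the blocks in order. The neurons $i$ of the current block simultaneously take the states

$$x_i=\Big[\sum_j w_{ij}x_j\ge b_i\Big],$$

where $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise. One sweep defines the global map of the network. The iteration is *parallel* if there is one block, and *sequential* if all blocks are singletons.

As an example, take two neurons, $b=0$, and all four weights equal to $-1$. This matrix is symmetric of rank one, and its sequential iteration has the cycle $00\to10\to01\to00$.

A network with global map $G$ *simulates* a map $F:\{0,1\}^n\to\{0,1\}^n$ with *time factor* $q$ if

$$G^q\circ\varphi=\varphi\circ F$$

for an injective coding $\varphi$ that is *local*: each coordinate of $\varphi(x)$ depends on at most one bit of $x$. This relation is transitive. A class is *universal* if it simulates every network of $n$ neurons, symmetric or not, with size and time factor polynomial in $n$.

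Symmetry often excludes universality. A symmetric network has periods at most two under parallel iteration [7]. It has only fixed points under sequential iteration if its diagonal is non-negative, and under any partition if its diagonal blocks are non-negative definite [4, 9]. Convergent computations can nevertheless be simulated in linear space [14].

Goles and Matamala [5] found three ways to recover universality: negative diagonal weights, block-sequential iteration, and a refractory state. Later work obtained PSPACE-completeness or universality for restricted rules, such as majority [6] and signed conjunctions [13]. All these constructions build wires and gates into the interaction graph. In particular, the matrices of [5] have rank at least $n$. A single neuron can also simulate circuits, if it has a long memory with freely chosen weights [11].

We ask whether any wiring is needed. When $W=\pm aa^T$, each neuron sees only the number $\sum_j a_jx_j$. Such matrices arise from the Hebb rule with one pattern, and in mean-field threshold models such as Granovetter's [8]. We prove that **each of the three mechanisms of [5] is universal in rank one**, up to removal of the diagonal in the second case. We also determine the cost of bounding the rank.

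* Sequential networks with $W=-aa^T$ simulate Boolean circuits in linear space with time factor 4 (Theorem 1).
* In rank $r$, the optimal size for simulating all networks of $n$ neurons, with time factor at most exponential in that size, is $\Theta(n+n^{3/2}/\sqrt r)$ (Theorem 2).
* Complete graphs with all weights $-1$ and no loops are universal with blocks of bounded size (Theorem 3).
* Refractory networks with $W=\xi\xi^T$, $\xi\in\{-1,1\}^N$, are universal under parallel iteration (Theorem 4).

We know of no earlier universality result for two-state or refractory threshold networks of bounded rank.

For two-state neurons, $W=+aa^T$ gives only fixed points by [4]. The next proposition gives two further obstructions. Its second part adapts an argument of Crandall and Tartar [3].

**Proposition 1.** (i) *If $W$ has rank at most $r$ and there are $p$ blocks, the global map takes at most $(N+1)^{rp}$ values. Hence no class with $r$ and $p$ bounded is universal.*

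(ii) *Sequential networks with $W=-\xi\xi^T$, $\xi\in\{-1,1\}^N$, are not universal.*

**Proof.** (i) Write $W=UV^T$, where $U$ and $V$ have $r$ columns. The new state of a block is determined by which of at most $N$ half-spaces of $\mathbb R^r$ contain $V^Tx$. There are at most $(N+1)^r$ possibilities for each block. Simulating the identity on $n$ bits requires $2^n$ values.

(ii) Complement the neurons with $\xi_i=-1$. An update then replaces $x_i$ by a non-decreasing function $x_i'$ of the integer $c=-\sum_jx_j$, and replaces $c$ by $c'=c+x_i-x_i'$. Let $\Delta$ denote differences between two trajectories. Since $\Delta x_i'$ is zero or has the sign of $\Delta c$,

$$|\Delta c'|+|\Delta x_i'|\le|\Delta c|+|\Delta x_i|.$$

So the Hamming distance never exceeds twice its initial value.

Now let each of three neurons compute, in parallel, the disjunction of all three. Let $i$ be the bit on which the fewest coordinates of $\varphi$ depend, say $k$. The codes of $000$ and of the $i$th unit vector are at distance $k$. The codes of their images are at distance at least $3k$, a contradiction. □

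## 2. Symmetric networks of small rank

Let $W=-aa^T$ with all $a_i>0$, iterated sequentially. Call $c=-\sum_ja_jx_j$ the *field*, and put $\theta_i=b_i/a_i$. Let $x_i(t)$ be the state after sweep $t$, and let $c_i(t)$ be the field just after neuron $i$ is updated in that sweep. Then

$$x_i(t)=[c_{i-1}(t)\ge\theta_i],\qquad c_i(t)=c_{i-1}(t)-a_ix_i(t)+a_ix_i(t-1),\tag{1}$$

$$c_0(t)=c_N(t-1).\tag{2}$$

Conversely, suppose that (1) and (2) hold for $t\ge1$, and put

$$\kappa=c_0(1)+\sum_ia_ix_i(0).$$

Then $x(t)$ is a trajectory for the thresholds $\theta_i-\kappa$, with field $c-\kappa$. It therefore suffices to construct solutions for which $\kappa$ does not depend on the simulated configuration.

The field resembles the carrier of a box–ball system [15]. We read (1) as a transformation of the whole sequence $c_{i-1}$ into the sequence $c_i$: wherever the sequence reaches $\theta_i$, the amount $a_i$ moves from time $t$ to time $t+1$. A list of neurons used in this way, without (2), is a *chain*. Different times will serve as different registers.

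The *phase* of $t$ is its residue modulo 4, taken in $\{1,2,3,4\}$. An *instruction* $(p,\theta,a)$ consists of a phase $p$, a number $\theta\in\mathbb Z+\frac12$, and a non-zero integer $a$. It acts on an integer sequence $d$ by moving $a$ from $d(t)$ to $d(t+1)$ at every time $t$ of phase $p$ with $a(d(t)-\theta)>0$. A *program* is a finite list of instructions.

A periodic background lets a neuron address one phase. Put $\beta(t)=M\cdot\mathrm{phase}(t)$.

**Lemma 1.** *Fix a program $\Pi$ of $k$ instructions and a bound on $|d|$. Let $M$ be a large enough integer, and let $\beta'$ be a 4-periodic integer sequence with the same sum over a period as $\beta$. Then a chain of $k+4$ neurons, with positive integer weights and thresholds in $\mathbb Z+\frac12$, transforms $\beta+d$ into $\beta'+\Pi(d)$ for every $d$ within the bound.*

*At times of phase $p$, the neuron of an instruction $(p,\theta,a)$ holds $[d(t)>\theta]$, where $d$ is the input of that instruction. All other states depend only on the phase. The first $k$ neurons do not depend on $\beta'$.*

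**Proof.** Let $R$ bound all intermediate values $|d(t)|$, all $|\theta|$, and the sum of all $|a|$. Take $M>4R+2$. We maintain a periodic background, independent of $d$, that stays within $R$ of $\beta$.

For $(p,\theta,a)$, use a neuron of weight $|a|$ whose threshold is $\theta$ plus the current background at phase $p$. At the other phases its state does not depend on $d$, and we charge its effect to the background. At phase $p$ its state is $x=[d(t)>\theta]$. If $a>0$, it executes the instruction. If $a<0$, it moves $|a|x=a(1-x)+|a|$, and we charge the last term to the background. Each background value changes by at most $|a|$.

Let $\gamma$ be the background after the $k$ instructions. Its sum has not changed, so there are integers $f_p$ with $\gamma(p)-f_p+f_{p-1}=\beta'(p)$, with indices modulo 4. Append four neurons of weights

$$H+f_4,\quad H+f_1,\quad H+f_2,\quad H+f_3,$$

where $H$ is large. Give the first a threshold near $7M/2$, and the others thresholds near $H/2$. The first fires only at phase 4, and leaves phase 1 as the only phase above $H/2$. So the second fires only at phase 1. In the same way, the third fires only at phase 2 and the fourth only at phase 3. The resulting background is $\beta'$. □

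We use circuits of threshold gates. A gate of *length* $\lambda$ outputs the leading digit of a $\lambda$-digit binary number. This number is an integer affine function of earlier nodes, with values in $[0,2^\lambda)$ on all Boolean arguments. A threshold gate with integer weights of total absolute value $A$ has this form with $\lambda=\lceil\log_2(A+1)\rceil+1$. The *cost* of a circuit is the sum of its lengths, each input counting 1.

**Theorem 1.** *Let $F:\{0,1\}^n\to\{0,1\}^n$ be computed by a circuit of cost $\ell$. Then $F$ is simulated with time factor 4 by a sequential network with $W=-aa^T$ and $6n+\ell+5$ neurons. The entries of $a$ are positive integers of $O(\ell)$ bits.*

**Proof.** Write $\langle z\rangle=\sum_{j=1}^n2^jz_j$. Given words $z(k)\in\{0,1\}^n$, say that bit $j$ has *profile* $(\alpha_1,\alpha_2,\dots)$ if it contributes $\alpha_uz_j(k)$ to $d(4k+u)$ for all $k$ and $u$.

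A bit *dominates* at a phase if the absolute value of its coefficient there exceeds the sum of the absolute values of the others. A threshold then reads this bit. So one instruction can move any integer of the same sign from that coefficient to the next one.

Initially bit $j$ has profile $(2^j,-2^j,0,0)$. The program has three parts.

*(a) Amplification.* Let $T_1>\dots>T_n>2^n$ be powers of two, specified in (b). For $j=n,\dots,1$, apply four instructions:

$$\begin{aligned}(2^j,-2^j,0,0)&\to(2^j,T_j-2^j,-T_j,0)\to(0,T_j,-T_j,0)\\&\to(0,T_j,0,-T_j)\to(0,0,T_j,-T_j).\end{aligned}$$

At phases 1 and 2, the other bits present have total weight less than $2^j$. At phase 3 they have total weight $\sum_{i>j}T_i<T_j$. So bit $j$ dominates at each step.

*(b) Evaluation.* All instructions in this part have phase 3, so $d(4k+4)=-d(4k+3)$ throughout. Divide the binary expansion of $d(4k+3)$ into segments, one for each node of the circuit and of the length of that node. Arrange them in topological order from the most significant end, with the inputs first. Below them, reserve the digits of weights $2^n,\dots,2^1$ for the outputs. Let $T_j$ be the weight of the digit of input $j$.

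One instruction, whose test always succeeds, loads the constant terms of the gates. (If these are all zero, use an instruction whose test always fails.) We then process the nodes in order, with the following invariant. Processed segments are zero. Each remaining gate segment or output digit holds the value of its affine function, with the unprocessed nodes replaced by 0. Thus the leading digit of the first remaining segment is the value of its node.

Clear the digits of that segment from the top. For the digit of weight $2^e$, use the instruction $(3,\,2^e-\frac12,\,2^e-\Lambda)$. For the leading digit, $\Lambda$ is the total contribution of the node to the later segments and output digits. For the other digits, $\Lambda=0$. Since $\Lambda$ is a difference of two numbers in $[0,2^e)$, the amount moved is positive, and the invariant is preserved.

At the end, the bits of $y(k)=F(z(k))$ have profiles $(0,0,2^j,-2^j)$.

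*(c) Shift.* For $j=n,\dots,1$, move $-2^j$ from position 4 to position 5. Then, in the same order, move $2^j$ from position 3 to position 4. The profiles become $(0,0,0,2^j,-2^j)$.

The program has $6n+\ell+1$ instructions. Apply Lemma 1 with $\beta'(t)=\beta(t+1)$. Then (2) holds exactly when $z(k+1)=y(k)$.

The only instructions of phase 4 are the first $n$ of part (c). Call their neurons the *storage neurons*. After sweep $4k+4$ they hold the bits $1-y_j(k)$, and every other neuron holds a constant. This defines $\varphi$.

Given $x$, take $z(k)=F^k(x)$ for $k\ge0$, and supply part (c) with $y(-1)=x$. Parts (a) and (b) carry no data from time 0 to time 1. So (1) and (2) hold for all $t\ge1$, with initial configuration $\varphi(x)$. Finally,

$$\kappa=\text{const}+\langle x\rangle+\sum_j2^j(1-x_j)$$

does not depend on $x$. All numbers used, including $M$ and $H$, can be taken to have $O(\ell)$ bits. □

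**Corollary 1.** *Sequential symmetric networks of rank one simulate, with time factor 4:*

(i) *every Boolean network on $n$ nodes of bounded in-degree, using $O(n)$ neurons;*

(ii) *every network of $n$ neurons with integer weights of absolute value at most $A$, under any partition, using $O(n\log(nA+2))$ neurons.*

**Proof.** In (i) each node has a circuit of bounded cost. In (ii) one sweep is a circuit of $n$ threshold gates. □

Every threshold function of $n$ variables has integer weights of $O(n\log n)$ bits [12], so (ii) already gives universality. For the optimal size we need a shorter description. We obtain it from the classical vertex argument of [12].

**Lemma 2.** *Every network of $n$ neurons has a description of $O(n^3)$ bits with the following property. Given read-only access to it, a fixed Turing machine computes the global map in space $O(n)$ and time $2^{O(\log^2n)}$. Another does so in space $O(n\log n)$ and polynomial time.*

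**Proof.** Let $f$ be the threshold function of a neuron, and put $\hat x=(x,1)$. The polyhedron

$$\{w\in\mathbb R^{n+1}:(2f(x)-1)\,w\cdot\hat x\ge1\text{ for all }x\in\{0,1\}^n\}$$

is non-empty and contains no line. It therefore has a vertex $w=A^{-1}e$, where $A$ is a $0/1$ matrix of order $n+1$ and $e$ is a $\pm1$ vector. The description consists of the partition and the $n$ pairs $(A,e)$. Since

$$w\cdot\hat x=-\det\begin{pmatrix}A&e\\ \hat x^T&0\end{pmatrix}\Big/\det A,$$

it suffices to find signs of determinants of order at most $n+2$ with entries in $\{0,\pm1\}$.

Integer determinants are in uniform $\mathrm{NC}^2$, and hence computable in space $O(\log^2n)$ [2]. This gives the first machine.

The second machine works modulo each of the first $n+3$ primes above $n+2$. It computes the traces of the powers of the matrix by matrix–vector products, and obtains the determinant from Newton's identities. It combines the residues one at a time by the Chinese remainder theorem. Each stage takes polynomial time and $O(n\log n)$ bits. □

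Let $N(n,r)$ be the least $N$ such that every network of $n$ neurons is simulated, with time factor at most $2^N$, by a sequential symmetric network with at most $N$ neurons and rank at most $r$.

**Theorem 2.** *Uniformly in $n,r\ge1$,*

$$N(n,r)=\Theta\big(n+n^{3/2}/\sqrt r\big).$$

*The upper bound holds with time factor $2^{O(\log^2n)}$, and with polynomial time factor when $r\le n/\log^2n$. The lower bound also holds for non-symmetric matrices and arbitrary partitions.*

**Proof.** *Lower bound.* Injectivity gives $N\ge n$. We may assume that $r\le N$ and that $n$ is large. Write $W=UV^T$ with $r$ columns, and lower the thresholds slightly to avoid ties. The local rules are determined by the signs of the $N2^N$ polynomials $(UV^Tx-b)_i$. These have degree at most 2 in $(2r+1)N$ variables.

By Warren's theorem [17], $m$ polynomials of degree at most $D$ in $v\le m$ variables have at most $(4eDm/v)^v$ strict sign patterns. So there are $2^{O(rN^2)}$ systems of local rules. There are at most $N^N$ partitions, $(2n+2)^N$ codings and $2^N$ time factors. Together these data determine $F$.

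There are at least $2^{n(n-1)/2}$ threshold functions of $n$ variables [12], and hence $2^{\Omega(n^3)}$ maps to simulate. Thus $rN^2=\Omega(n^3)$.

*Upper bound.* We store the description in long weights and extract its digits, a technique used for feedforward networks in [1, 16]. Put

$$\rho=\min\big(n,\max(1,\lfloor(r-1)/6\rfloor)\big),\qquad K=\big\lceil C(n+n^{3/2}/\sqrt\rho)\big\rceil,$$

with $C$ a large constant. Cut the description of Lemma 2 into integers $D_{ij}\in[0,2^K)$, for $i\le\rho$ and $j\le K$. For $e,f\in\{0,1\}^K$, define the threshold functions

$$\tau_i=\Big[\sum_jD_{ij}e_j\ge\sum_j2^{j-1}f_j\Big].$$

Consider a Turing machine with $O(K)$ cells, whose tape contains $e$ and $f$ and has a read-only track displaying $\tau_1,\dots,\tau_\rho$. It recovers $D_{ij}$ by setting $e$ to the $j$th unit vector and performing binary search on $f$. So it runs the first algorithm of Lemma 2 with polynomial slowdown. If $r\le n/\log^2n$, it has room for the second.

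Code its configurations cell by cell as words $y$ of $m=O(K)$ bits. Include a counter which, after a fixed number of steps exceeding the running time, resets everything except the $n$ bits where $x$ has been replaced by $F(x)$. The resulting step map simulates $F$. It is computed from $(y,\tau(y))$ by $O(K)$ binary gates.

If $\rho=1$, then $\tau_1$ is one more gate, of length $O(K)$, and Theorem 1 finishes the proof.

Otherwise, build the chain of Theorem 1 for the map $(y,\tau)\mapsto(\text{next configuration},0)$ on $m+\rho$ bits. Append $\rho$ *external* neurons, the $i$th of weight $a_i^*=2^{m+i}$. They act on the field as in (1), but the $i$th computes $1-\tau_i(y)$ from the storage neurons. Outside phase 4, their states depend only on the phase. They therefore insert $\tau_i(y)$ with profile $(0,0,0,a_i^*,-a_i^*)$, and make a fixed change of background, which we compensate in $\beta'$. As before, (2) holds and $\kappa$ is constant.

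It remains to make the external neurons symmetric. We use the copying gadget of Goles and Matamala [5, Proposition 3]. Replace the $i$th by three neurons $g,g',g''$, updated in this order.

* Join $g$ to the storage neurons by weights that compute $1-\tau_i$. Multiply these weights and the threshold of $g$ by a small $\varepsilon>0$.
* Join $g''$ to each ordinary neuron $j$ by the weight $-a_ja_i^*$.
* Put $w_{gg'}=1$, $w_{gg''}=-1$, $w_{g'g'}=-Z$ and $w_{g'g''}=Z$. Give $g'$ and $g''$ the thresholds $1/2$ and $Z/2$.

Suppose $g'$ and $g''$ agree at the start of a sweep. Their contributions to $g$ and to $g'$ cancel, so $g$ computes $1-\tau_i$ and $g'$ copies it. For large $Z$, neuron $g''$ then copies $g'$. Ordinary neurons have margin at least $1/2$, so the neurons $g$ do not disturb them when $\varepsilon$ is small.

The matrix differs from one of rank one only in $3\rho$ rows and columns. Its rank is therefore at most $1+6\rho\le r$. At reset times $e$ and $f$ are constant, so the coding of $x$ is local. □

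In particular, rank $\Omega(n)$ is necessary for a linear-space simulation of all threshold networks such as that of [5]. For networks of bounded in-degree, rank one suffices.

## 3. Uniform weight neural networks

The preceding simulations store information in long weights. To remove them, we use a circuit of constant size together with a delay line.

Given $P:\{0,1\}^m\to\{0,1\}^m$, the *queue machine* $Q_L$ has a register $s\in\{0,1\}^m$ and $L$ further bits. With $s'=P(s)$, its step is

$$(s;\sigma_1,\dots,\sigma_L)\mapsto(s'_1,\dots,s'_{m-1},\sigma_L;\ s'_m,\sigma_1,\dots,\sigma_{L-1}).$$

Fix a universal Turing machine with one tape, divided into a read-only program track, a track for $x$, and a work track. For $T\le2^K$, call $F$ *$(K,T)$-computable* if some program makes this machine replace $x$ by $F(x)$ within $T$ steps on $K$ cells, the program included. By Lemma 2, networks of $n$ neurons are $(O(n^3),n^{O(1)})$-computable.

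**Lemma 3.** *There is a fixed $P$ such that every $(K,T)$-computable map is simulated by $Q_L$ with time factor $O(KT)$. Here $L=O(K)$ depends only on $K$, and the register is constant in the coding.*

**Proof.** The queue machine is a finite automaton that reads and rewrites a circular tape. Divide this tape into symbols of bounded length. They carry the tracks of the Turing machine, its head and state, an end marker, and a counter of $\lceil\log_2T\rceil+1$ bits.

The automaton keeps a bounded number of consecutive symbols in its register. In each revolution it increments the counter and performs one step of the machine, unless the machine has halted. When the counter overflows, it spends one revolution restoring the work track, head and state. Pad the tape so that no bit of $x$ is in the register when that revolution ends. □

**Theorem 3.** *For every $K$ there is a network of $O(K)$ neurons, with*

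$$w_{ij}=-1\quad(i\ne j),\qquad w_{ii}=0,$$

*and blocks of size bounded by an absolute constant, that simulates every $(K,T)$-computable map with time factor $O(KT)$. In particular, one such network of size $O(n^3)$ simulates all networks of $n$ neurons with polynomial time factor.*

**Proof.** We first simulate $Q_L$ in rank one with bounded weights. Take the program (a)–(c) for $P$. Its output bit $m$ has coefficients $2^m,-2^m$ at positions 4 and 5.

Two instructions shift such a pair from positions $(u,u+1)$ to $(u+1,u+2)$: move the negative coefficient first, then the positive one. Bit $m$ dominates throughout, because the other bits have total weight less than $2^m$ and the positions $u,u+1,u+2$ have different phases. So a fixed *delay program* of eight instructions replaces $y_m(k)$ by $y_m(k-1)$ and leaves the other bits unchanged.

Apply Lemma 1 separately to the program for $P$ and to $L$ copies of the delay program, always with the same $M$ and with $\beta'=\beta$. Finish with the empty program and $\beta'(t)=\beta(t+1)$. The concatenated chain has $O(L)$ neurons of bounded weight. Equation (2) now reads

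$$z(k+1)=\big(y_1(k),\dots,y_{m-1}(k),y_m(k-L)\big),\qquad y(k)=P(z(k)),$$

which is the evolution of $Q_L$. The values $y(-1)$ and $y_m(-2),\dots,y_m(-1-L)$ supply an arbitrary initial state.

Suppose a delay chain receives the bits $\omega(k)$. At time $4k+4$, only two of its neurons depend on the data. They have weight $2^m$ and hold $\omega(k)$ and $1-\omega(k-1)$. The chain changes $d(4k+4)$ by $2^m(\omega(k-1)-\omega(k))$. Hence $\kappa$ remains constant and the coding is local. So $Q_L$ is simulated with time factor 4.

Let $\theta_i\in\mathbb Z+\frac12$ now denote the thresholds after subtraction of $\kappa$. Replace neuron $i$ by a block of $2a_i$ neurons of the complete graph, all in the same state and with threshold $2\theta_i+1$. A neuron of this block receives $2c+x_i$. Since $c$ is an integer, this is at least $2\theta_i+1$ exactly when $c>\theta_i$. The blocks therefore reproduce the rank-one network, and Lemma 3 applies. □

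This size is optimal up to a factor $\log n$, for time factors at most $2^N$. Indeed, on the complete graph there are only $2^{O(N\log N)}$ inequivalent choices of thresholds, partition, coding and time factor.

**Corollary 2.** *The networks of Theorem 3 have cycles of length $2^{\Omega(N)}$. For these networks, deciding whether the trajectory of one given configuration reaches another is PSPACE-complete.*

**Proof.** For the first claim, simulate addition of 1 modulo $2^n$, with $K=O(n)$.

For the second, membership in PSPACE is clear. For hardness, simulate one step of a linear bounded automaton that has a PSPACE-complete language and a unique accepting configuration for each input length. Coded configurations occur only after multiples of four sweeps, because the field determines the phase. Among those times, the marker and counter of Lemma 3 single out the ends of simulated steps. □

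**Corollary 3.** *For every $n$ there is an $s$ with the following property. Any graph containing $K_{s,s}$ as a subgraph, with weight $-1$ on each edge, simulates all networks of $n$ neurons for suitable thresholds and a suitable partition.*

**Proof.** Let $N$ be the size in Theorem 3. For large $s$, Ramsey's theorem applied to both sides gives an induced $K_N$ or an induced $K_{N,N}$. Keep all other vertices at 0 by positive thresholds.

In the first case, apply Theorem 3. In the second, use the rank-one network from its proof, and form block $i$ from $a_i$ vertices on each side. Unused vertices are again kept at 0. Every vertex in use then receives exactly the field $c$. □

By the Kővári–Sós–Turán theorem [10], this applies to every sufficiently large graph of any fixed positive edge density.

## 4. One stored pattern with a refractory state

In the refractory model of [5], neurons have states $0,1,-1$ and are updated in parallel. State 1 becomes $-1$, and state $-1$ becomes 0. A neuron $i$ in state 0 takes the state $[\sum_jw_{ij}[y_j=1]\ge b_i]$. The diagonal plays no role.

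Let $W=\xi\xi^T$ with $\xi\in\{-1,1\}^N$, and put $S(t)=\sum_j\xi_j[y_j(t)=1]$. A *unit of weight $a$* is a set of $a$ neurons with the same sign, threshold and state. It is *triggered* at time $t$ if it is in state 1 at time $t+1$. The dynamics then has three rules.

* A unit triggered at $t-1$ or $t-2$ is not triggered at $t$.
* Otherwise, a positive unit is triggered when $S(t)\ge\theta$, and a negative unit when $S(t)\le\theta$. The threshold $\theta$ of each unit may be chosen freely.
* $S(t+1)$ is the signed total weight triggered at $t$.

A unit whose condition keeps holding is triggered every third step, and so remembers when it started. We will let $S$ travel up and down the axis of thresholds like the head of a Turing machine. Positive units store data below it, and negative units store data above it.

We first build the clock that produces this motion. Let $h\equiv1\pmod3$, $h\ge7$, and define

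| | $l\equiv0$ | $l\equiv1$ | $l\equiv2$ |
|---|---|---|---|
| $A_l$ | $10l$ | $10l-2$ | $10l-1$ |
| $B_l$ | $10l-1$ | $10l$ | $10l-2$ |

Congruences in this section are modulo 3. The clock has positive units $l=0,\dots,h-1$, where unit $l$ has weight $10\min(l+1,3)$ and threshold $A_l-\frac12$. It also has two negative units: $\alpha$, of weight 1 and threshold $10h-5$, and $\alpha'$, of weight 2 and threshold $10h-25$.

**Lemma 4.** *The clock has a cycle of length $2h+2$ along which $S$ takes the following values.*

* *Ascent: $A_0,A_1,\dots,A_{h-1}$.*
* *Turn: $10h,\ 10(h-2),\ 10(h-1)-1$.*
* *Descent: $B_l,B_{l+1},B_{l-1}$, for $l=h-3,h-6,\dots,1$.*

**Proof.** The *level* of a time is the integer nearest to $S/10$. In this section, its *phase* is its level modulo 3. The phase increases by one at every step except the step from $B_0$ to $A_0$.

At level $l$, let the triggered units be the positive units $l'<l$ with $l'\equiv l$, together with the following ones.

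| | $l\equiv0$ | $l\equiv1$ | $l\equiv2$ |
|---|---|---|---|
| Ascent | unit $l$; also $\alpha'$ if $l<h-1$ | unit $l$, $\alpha$ | unit $l$ |
| Turn | none | none | unit $l$, $\alpha$ |
| Descent | none | unit $l$, $\alpha'$ | $\alpha$ |

The positive weights sum to $10(l+1)$ if unit $l$ is included, and to $10\max(l-2,0)$ otherwise. Subtracting the negative weight gives the next listed value in every case.

It remains to check that these triggers obey the rules. Unit $l$ first meets its threshold at $A_l$. It is then triggered every third step, until $S$ is below its threshold at a time of its own phase. From then on, $S$ stays below that threshold until the next $A_l$.

The units $\alpha$ and $\alpha'$ are triggered every third step, including across the passage from $B_0$ to $A_0$. The only exception is around the turn. There they wait for the first values below their thresholds, which are $10(h-2)$ and $B_{h-3}$ respectively. □

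A *line program* has sites $1,\dots,k$, numbered from the bottom, and two integer registers $u$ and $v$. Each site carries one instruction, with a positive integer weight $a$, of one of three types:

$$\text{(I)}\ \ v\leftarrow v+a[u>\theta],\qquad\text{(II)}\ \ v\leftarrow v-a[v>\theta],\qquad\text{(III)}\ \ u\leftarrow u+a[v>\theta].$$

A downward pass starts with $v=0$ and executes types I and II. At each site it uses the value that $u$ had there in the last upward pass. An upward pass starts with $u=0$ and executes type III. At each site it uses the value that $v$ had there in the last downward pass.

**Lemma 5.** *Consider a line program with $k$ sites and total weight $E$. A refractory network with $W=\xi\xi^T$ and $O(kE)$ neurons executes one downward and one upward pass in every period of $O(k)$ steps. At the start of each turn, the state of each neuron is either constant or determined by the outcome of one test of type III, and these states determine all such outcomes.*

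**Proof.** Take $h=9k+10$, and multiply the weights and thresholds of the clock by $\eta=2E+2$. Add one *data unit* of weight $a$ for each site. The contribution $\delta$ of the data units to $S$ satisfies $|\delta|\le E<\eta/2$, so the clock is undisturbed.

The threshold of the unit at site $i$ is placed within $E+\frac12$ of the centre given below.

| Type | Sign | Centre | Trigger phase if $x=0$ | Trigger phase if $x=1$ |
|---|---|---|---|---|
| I | $-$ | $\eta B_{9i}$ | 0 | 1 |
| II | $-$ | $\eta B_{9i+1}$ | 1 | 0 |
| III | $+$ | $\eta A_{9i+1}$ | 1 | 2 |

The unit is sensitive to $\delta$ only when the clock is at its centre, and it is in state 0 at that time. Put $x=0$ if it is triggered then, and $x=1$ otherwise.

By Lemma 4, when $x=1$ the first trigger is postponed by one step for types I and III, and by two steps for type II. The unit is then triggered every third step, until the clock passes its centre in the opposite direction. This gives the last two columns. For negative units, both phases decrease by one when the ascent begins.

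When site $i$ is tested, the running data units are the positive ones below $i$ and the negative ones above $i$. Centres of different sites are at least eight levels apart, so no other unit is starting or stopping. With sums over the running units, put

$$u=\sum_{\rm III}ax,\qquad v=\sum_{\rm I}ax-\sum_{\rm II}ax.$$

A unit contributes to $S$ one step after it is triggered. Up to constants that depend only on the site, the table gives the following contributions.

* The positive units contribute $u$ at phase 0 and nothing at phase 1.
* In the descent, the negative units contribute nothing at phase 0, $v$ at phase 1, and $-v$ at phase 2.
* In the ascent, the negative units therefore contribute $-v$ at phase 1.

So units of types I, II and III see $u$, $v$ and $-v$ respectively. In view of their signs, their thresholds can be chosen so that $x=[u>\theta]$, $x=[v>\theta]$ and $x=[v>\theta]$. These are the required instructions.

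At the start of the turn, all negative data units are in state 0, and each positive one is in one of two different states according to its bit $x$. Any choice of these bits is a valid starting point. The network has $O(\eta h)=O(kE)$ neurons. □

**Theorem 4.** *Every $(K,T)$-computable map is simulated, with time factor $O(K^2T)$, by a refractory network with $W=\xi\xi^T$, $\xi\in\{-1,1\}^N$ and $N=O(K^2)$. In particular, these networks are universal, with $N=O(n^6)$.*

**Proof.** Instructions of type II can apply any function $f$ to $v$, up to an additive constant, provided $v$ ranges over a finite set. Let the possible values be $v_1>v_2>\cdots$. For each $j$ in turn, subtract $v_j-f(v_j)+H$ if $v>v_j-\frac12$. For large $H$, the values already treated lie below all later thresholds, so the result is $f(v)-H$. Call this *recoding*. We ignore additive constants, which only shift later thresholds.

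We describe a line program for $Q_L$. Put $B=2^{m+1}$. From top to bottom, the line consists of a head, cells $1,\dots,L$, and a foot. A state $(s;\sigma)$ is represented by $u=\langle s\rangle$ in the head, and by $u=\langle s\rangle+B\sigma_j$ between the two sites of type III in cell $j$.

In the head, instructions of type I with weight 1 and consecutive thresholds copy $u$ into $v$. We then recode $v$ to represent $P(s)$.

When the downward pass enters cell $j$, the register $v$ represents a word $w\in\{0,1\}^m$. The cell contains, from top to bottom:

1. an injective recoding after which $[v>\theta]=1-w_m$, and a site of type III with this test and weight $B$;
2. a site of type I that reads $\sigma_j$ from $u$, with weight large enough that $v$ now determines $(w,\sigma_j)$;
3. an injective recoding after which $[v>\theta]=w_m$, and a site of type III with this test and weight $B$;
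4. a recoding to the word $(w_1,\dots,w_{m-1},\sigma_j)$.

The test in item 2 exists because $0\le\langle s\rangle<B$.

In the foot, $v$ is recoded to $\langle w\rangle$, where $w$ is now the new register of $Q_L$. Sites of type III with weight 1 copy this value into $u$ in the next upward pass. That pass adds $Bw_m$ on entering a cell and $B(1-w_m)$ on leaving it, where $w$ is the word that entered this cell from above. This bit $w_m$ is $s'_m$ in cell 1, and $\sigma_{j-1}$ in cell $j>1$. Thus $u$ represents the next state of $Q_L$.

Since $P$ is fixed, the program has $O(L)$ sites of bounded weight. By Lemma 5, it is executed by $O(L^2)$ neurons, in $O(L)$ steps for each step of $Q_L$. At the start of a turn, each neuron depends either on one bit $\sigma_j$ or on $s$ alone. The register $s$ is constant in the coding of Lemma 3, so the composite coding of $x$ is local. □

## 5. Conclusions

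The universality of symmetric neural networks does not require a structured interaction graph. A single common field is enough, together with sequential iteration and negative loops, with small synchronous blocks, or with a refractory state. In the last two cases all connections can have absolute value one. For sequential iteration, bounding the rank by $r$ changes the optimal size to $\Theta(n+n^{3/2}/\sqrt r)$.

Three questions remain open. We have not determined the least block size in Theorem 3, although size one is impossible. We do not know whether Theorem 4 holds with all weights equal to $+1$. Finally, we have not shown that the optimal size in Theorem 2 can be reached with polynomial time factor throughout the range $n/\log^2n<r<n$.
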